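# K-means with Feature Hashing: Tight Distortion Bounds for All Clusterings at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature hashing makes the centroids of K-means small enough to store, but it changes the objective. Senuma (2011) bounded this change for one clustering fixed in advance. Cohen et al. (2015) preserved all clusterings within relative error $\epsilon$ with hash size $O(K^2/\epsilon^2)$. We bound the distortion of all clusterings simultaneously, each in terms of the effective dimension $d$ of its own residuals, and we prove a matching lower bound. As $d$ grows, the required hash size falls from $\Theta(K^2/\epsilon^2)$ to $\Theta(K/\epsilon^2)$, and then to $\Theta(K/\epsilon)$.

## 1 Introduction

Documents are usually represented by sparse vectors with very many features. K-means averages these vectors, so its centroids are dense and expensive to store. Feature hashing (Weinberger et al., 2009) reduces this cost by adding the features, with random signs, into $m$ buckets. Sparse inputs remain sparse.

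Senuma (2011) proved that hashing changes the residual sum of squares (RSS) of a given clustering by at most $\sqrt{\Psi/(\gamma m)}$ with probability $1-\gamma$, where $\Psi$ depends on the residuals. This bound adapts to the data. However, it does not cover the output of K-means, which depends on the hash functions. The bound of Cohen et al. (2015) covers every clustering, but asks for order $K^2/\epsilon^2$ buckets whatever the data. To our knowledge it is the best previous guarantee of this kind for feature hashing.

In this paper we give a bound that both adapts to the data and covers every clustering. It determines the hash size needed to preserve, within a factor $1\pm\epsilon$, all clusterings whose residuals have effective dimension at least $d$. In Table 1, $c$ is a small constant, the failure probability is fixed, and constant factors are omitted.

| Effective dimension | Necessary and sufficient hash size |
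|---|---|
| $1\le d\le K$ | $K^2/(d\epsilon^2)$ |
| $K\le d\le cK/\epsilon$ | $K/\epsilon^2$ |
| $d=jK/\epsilon$, with $c\le j\le\ln(1/\epsilon)$ | $(K/\epsilon)\,\epsilon^{-\Theta(1/j)}$ |
| $d\ge (K/\epsilon)\ln(1/\epsilon)$ | $K/\epsilon$ |

*Table 1: The earlier bound $K^2/\epsilon^2$ is the case $d=1$.*

We also show that the optimum in the hashed space is a $(1+\epsilon)$-approximation with $O(K^2+K/\epsilon)$ buckets, provided only that an optimal clustering falls in the last row.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. The notation $a\lesssim b$ means $a\le Lb$ for an absolute constant $L$. The $N$ input vectors are the rows of $A\in\mathbb R^{N\times n}$. By adding zero features we may assume $n\ge K$.

Throughout, $m\ge16K$ and $q=\ln(m/K)$.

### 2.2 K-means

A clustering $\omega$ is a partition of the inputs into at most $K$ clusters. Let $\Pi$ be the $N\times N$ matrix that averages within each cluster. It is an orthogonal projection of rank at most $K$. The rows of $R=(I-\Pi)A$ are the differences between the inputs and their centroids, so
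$$RSS(\omega)=\|R\|_F^2 .$$

### 2.3 Additive distortion

After a linear map $\phi(x)=Mx$, the same clustering has cost $RSS_\phi(\omega)=\|RM^\top\|_F^2$. With $E=M^\top M-I$, its additive distortion is
$$DRSS(\omega)=|RSS_\phi(\omega)-RSS(\omega)|=|\operatorname{tr}(RER^\top)| .$$

### 2.4 Hashing tricks

The hashed feature map is one row of the CountSketch data structure (Charikar et al., 2002). Weinberger et al. (2009) studied its effect on a single vector. Freksen et al. (2018) settled that question in terms of the vector's largest coordinate.

Cohen et al. (2015) obtained their bound by splitting $A$ into its top $K$ singular directions and a tail. We use their splitting, but keep track of how each term depends on the clustering. Liu et al. (2017) announced a hash size linear in $K$. Section 5 shows that such a size cannot preserve every clustering of every input.

Makarychev et al. (2019) showed that dense random projections need only $O(\epsilon^{-2}\log(K/\epsilon))$ dimensions. Their theorem does not apply to feature hashing, which for $m\ll K^2$ does not even keep $K$ basis vectors distinct.

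Recently, Tikhomirov (2026) and Heidary (2026) proved sharp spectral bounds for sparse embeddings with about logarithmically many nonzeros per column. We need a bound for exactly one nonzero per column, where bucket loads enter the answer.

**Definition 2.1.** Let $h(i)\in\{1,\dots,m\}$ and $\xi(i)\in\{\pm1\}$ be uniform and mutually independent. The *hashed feature map* is $\phi(x)=Mx$, where column $i$ of $M$ is $\xi(i)e_{h(i)}$. We call the $2m$ vectors $\pm e_b$ *cells*.

The result we improve is the following.

**Theorem 2.2** (Senuma, 2011). *For a fixed clustering, $P(DRSS\ge\epsilon)\le\Psi/(\epsilon^2m)$, where $\Psi=2\sum_{i\ne j}(R^\top R)_{ij}^2$.*

## 3 Method

We analyze Senuma's hashed K-means without modification. It draws $\phi$ independently of the data and clusters the hashed vectors. The singular value decomposition below is used only in the proofs.

## 4 Analysis

In this section we prove the upper bound. We first define the quantities in it.

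**Definition 4.1.** The *effective dimension* of a clustering is the stable rank of its residuals, $d(\omega)=\|R\|_F^2/\|R\|^2$. If $R=0$, we set $d(\omega)=1$. For $d\ge1$, let
$$J(d)=1+\frac dm+\frac{q}{\ln(e+qm/d)},\qquad
\Delta(d)=\frac{K}{\sqrt{dm}}+\min\left\{\sqrt{\frac Km},\ \frac Kd\,J(d)\right\}.$$

Since $\Psi\le2\,RSS^2/d(\omega)$, Theorem 2.2 gives relative error $O(1/\sqrt{dm})$ for a fixed clustering. We will see that $\Delta(d)$ replaces this when the clustering may depend on $\phi$.

We begin with the standard variance computation (Weinberger et al., 2009; Senuma, 2011).

**Lemma 4.2.** *For fixed matrices $S,T$ with $n$ columns,*
$$\mathbb E\|SET^\top\|_F^2\le\frac2m\|S\|_F^2\|T\|_F^2,\qquad
\mathbb E\big(\operatorname{tr}(TET^\top)\big)^2\le\frac2m\|T\|^2\|T\|_F^2 .$$

*Proof.* The matrix $E$ is symmetric with zero diagonal. Its entries above the diagonal are centered and uncorrelated, with variance $1/m$. Hence $\mathbb E(\sum_{ij}C_{ij}E_{ij})^2\le2\|C\|_F^2/m$ for every $C$. Apply this to each outer product of a row of $S$ with a row of $T$, and to $C=T^\top T$. □

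Variances do not suffice for the last two rows of Table 1. The next lemma shows that the eigenvalues of a hashed Gram matrix obey essentially the same moment bound as bucket loads.

Its proof splits a multiplication operator into creation, annihilation and preserving parts. This is a standard device of quantum probability (Hora and Obata, 2007); see Heidary (2026) for operator methods in sketching. The estimate for the creation part is a discrete Skorokhod isometry. The sharp bound comes from grading states by their largest bucket load.

**Lemma 4.3.** *Suppose $\|T\|^2\le\lambda$ and $\|T\|_F^2\le d\lambda$. Let $B=MT^\top TM^\top$. For an integer $p\ge1$, put*
$$\rho=\frac{d+p^2}{m},\qquad \theta=\ln(e+p/\rho),\qquad J_p=1+e\rho+\frac p\theta .$$
*Then $\mathbb E\operatorname{tr}B^p\le m\,(192\,\lambda J_p)^p$.*

*Proof.* By scaling, assume $\lambda=1$. Let $a_i$ be the columns of $T$.

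**Step 1: an operator model.** Let $L^2$ be the space of real functions on the cells, with the uniform probability measure. Let $\mathbf 1$ be the constant function and $\chi_b$ the $b$-th coordinate function. Then $\langle\chi_b,\mathbf 1\rangle=0$, and the functions $\sqrt m\,\chi_b$ are orthonormal.

Adjoin an orthogonal unit vector $o$ to obtain $\mathcal H=L^2\oplus\mathbb Ro$. Put $\nu=o-\mathbf 1$, so that $\|\nu\|^2=2$. The map $Uf=f+(\mathbb Ef)\nu$ is an isometry from $L^2$ into $\mathcal H$, and $U\mathbf 1=o$.

Let $\Lambda_b$ be multiplication by $\chi_b$ on $L^2$, with $\Lambda_bo=0$. Let $C_b=\chi_b\nu^\top$, that is, $C_bg=\langle\nu,g\rangle\chi_b$. Then
$$(\Lambda_b+C_b+C_b^\top)Uf=\chi_b(f-\mathbb Ef)+(\mathbb Ef)\chi_b+\mathbb E[\chi_bf]\,\nu=U(\chi_bf).$$

A superscript $i$ will denote action on the $i$-th factor of $\mathcal H^{\otimes n}$. Define
$$Z=\sum_{i,b}a_ie_b^\top\otimes\big(\Lambda_b^i+C_b^i+C_b^{i\top}\big)=Z_0+Z_++Z_- ,$$
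where the three parts correspond to the three summands. Under $U^{\otimes n}$, the operators $Z$ and $Z^\top$ act as multiplication by $TM^\top$ and $MT^\top$. Therefore
$$\mathbb E(B^p)_{bb}=\langle\psi,(Z^\top Z)^p\psi\rangle,\qquad \psi=e_b\otimes o^{\otimes n}.\tag{1}$$

The normalized indicators of the cells, together with $o$, form an orthonormal basis of $\mathcal H$. The product basis is indexed by *states* $\sigma$, in which each feature is either placed in a cell or unplaced. The *size* of a state is the number of placed features. Its *level* is the largest number of features in one bucket, or $1$ if no feature is placed.

An application of $Z$ or $Z^\top$ alters at most one feature, so it changes size and level by at most one. The $2p$ steps in (1) start and end at size zero. We may therefore compress all operators to states of size at most $p$. Below, $f=(f_b)_{b\le m}$ is a unit vector supported on such states.

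**Step 2: bounds on the three parts.** The operator $Z_0$ preserves the state. On state $\sigma$ it acts as $TM_\sigma^\top$, where $M_\sigma$ hashes only the placed features. Its norm on level $k$ is thus at most $\sqrt k$.

Next, $Z_+f=\sum_ia_i\otimes g_i$, where $g_i=\sum_bC_b^if_b$. Orthogonality of the $\chi_b$ gives $\|g_i\|^2\le2/m$. Put $w^i_{bc}=C_c^{i\top}f_b$. Operators on different factors commute, so
$$\langle g_i,g_j\rangle=\sum_{b,c}\langle w^j_{bc},w^i_{cb}\rangle\qquad(i\ne j).$$

By Bessel's inequality, $\sum_{b,c}\|w^i_{bc}\|^2$ is at most $2/m$ times the squared mass of $f$ on states where $i$ is placed. Summing over $i$ gives at most $2p/m$. The off-diagonal part of $T^\top T$ has norm at most $1$, being a difference of two positive semidefinite contractions. Hence
$$\|Z_+f\|^2=\sum_{i,j}\langle a_i,a_j\rangle\langle g_i,g_j\rangle\le\frac{2d}m+\frac{2p}m\le2\rho .$$

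Finally, $Z_-f=\sum_ia_i\otimes(\nu\otimes u_i)$, with $\nu$ in factor $i$. For a state $\sigma'$ of the other features,
$$u_i(\sigma')=\frac1{\sqrt{2m}}\sum_b\sum_{s=\pm1}s\,f_b(\sigma',\,i\mapsto se_b).$$
Write $u_i=u_i'+u_i''$, where $u_i'$ sums over the buckets that are empty in $\sigma'$, and $u_i''$ over the occupied ones. Cauchy–Schwarz gives
$$\sum_i\|u_i'\|^2\le1,\qquad\sum_i\|u_i''\|^2\le\frac{p^2}m .$$
In the first sum, $f_b(\sigma)^2$ is counted only when $i$ is the sole occupant of bucket $b$, so at most once. In the second, each $u_i''(\sigma')$ has at most $2p$ nonzero terms, and each $f_b(\sigma)^2$ is counted at most $p$ times.

Given $\sigma'$, also write $\nu=\nu'+\nu''$, where $\nu''$ is the part of $\nu$ on the cells of occupied buckets. Then $\|\nu'\|^2\le2$ and $\|\nu''\|^2\le p/m$.

Let $Z_-'$ be the part of $Z_-$ that uses $u_i'$ and $\nu'$. It removes a feature that is alone in its bucket, and then leaves it unplaced or puts it in an empty bucket. So it preserves the level. Since $\|\sum_ia_i\otimes y_i\|^2\le\sum_i\|y_i\|^2$ for any vectors $y_i$, we have
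$$\|Z_-'\|\le\sqrt2,\qquad\|Z_--Z_-'\|\le\sqrt{2p^2/m}+\sqrt{p/m}.$$

Put $F=Z_0+Z_-'$ and $G=Z-F$. We have shown that:

- $F$ preserves the level and has norm at most $3\sqrt k$ on level $k$;
- $G$ changes the level by at most one and has norm at most $4\sqrt\rho$.

The same holds for their transposes.

**Step 3: counting.** Expand (1) into $4^p$ words. A word with $r$ letters from $\{G,G^\top\}$ stays at levels at most $1+r$. Thus
$$\mathbb E(B^p)_{bb}\le64^p\max_{0\le r\le2p}(1+r)^{p-r/2}\rho^{r/2}.$$

If $r\le J_p$, the term in the maximum is at most $(2J_p)^p$. Otherwise write $r=yJ_p$ with $y>1$. From $\rho e^\theta=e\rho+p\le\theta J_p$ we get $\rho/J_p\le\theta e^{-\theta}\le e^{-\theta/2}$. Since $\theta J_p\ge p$, the term is at most
$$(2yJ_p)^pe^{-\theta r/4}\le\big(2J_p\,ye^{-y/4}\big)^p\le(3J_p)^p .$$
Summing over $b$ completes the proof. □

**Lemma 4.4.** *Under the same assumptions on $T$, with $d\ge1$, the sum $Y$ of the $K$ largest eigenvalues of $B$ satisfies $(\mathbb EY^2)^{1/2}\lesssim K\lambda J(d)$.*

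*Proof.* Take $p=\lceil q\rceil\ge2$. Hölder's inequality gives $Y^p\le K^{p-1}\operatorname{tr}B^p$. Since $(m/K)^{1/p}\le e$, Lemma 4.3 gives $(\mathbb EY^2)^{1/2}\lesssim K\lambda J_p$.

If $p^2\le d$, then $\rho\le2d/m$, so $J_p\lesssim J(d)$. Otherwise $\rho\le2p^2/m$, and $p\le1+\ln m$ gives $J_p\lesssim1$. □

We can now prove the main theorem.

**Theorem 4.5.** *For any input and any $0<\gamma<1$, the following holds with probability at least $1-\gamma$. For every clustering $\omega$ and every $1\le d\le d(\omega)$,*
$$DRSS(\omega)\ \lesssim\ \gamma^{-1/2}\,\Delta(d)\,RSS(\omega).$$

*Proof.* Let the columns of $V$ be the top $K$ right singular vectors of $A$, and let $T=A(I-VV^\top)$. Define
$$Y_1=\|V^\top EV\|_F,\quad Y_2=\|V^\top ET^\top\|_F,\quad Y_3=|\operatorname{tr}(TET^\top)|,\quad Y_4=\|TET^\top\|_F,$$
and let $Y_5$ be the variable of Lemma 4.4. None of these depends on a clustering. By Markov's inequality, with probability at least $1-\gamma$ we have $Y_i^2\le5\,\mathbb EY_i^2/\gamma$ for all five. We work on this event.

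Take any $\omega$, and put $W=RV$. Then $R=WV^\top+(I-\Pi)T$ and $(I-\Pi)W=W$, so
$$\operatorname{tr}(RER^\top)=\operatorname{tr}(W^\top W\,V^\top EV)+2\operatorname{tr}(WV^\top ET^\top)+\operatorname{tr}(TET^\top)-\operatorname{tr}(\Pi TET^\top).$$

The last trace is at most $\sqrt K\,Y_4$ in absolute value. It also equals $\|\Pi TM^\top\|_F^2-\|\Pi T\|_F^2$, and these two terms are at most $Y_5$ and $K\|T\|^2$ respectively. Therefore
$$DRSS(\omega)\le\|W^\top W\|_F\,Y_1+2\|W\|_F\,Y_2+Y_*,\tag{2}$$
where $Y_*=Y_3+\min\{\sqrt K\,Y_4,\ Y_5+K\|T\|^2\}$.

Put $\lambda=RSS(\omega)/d$, so that $\|R\|^2\le\lambda$. Since $\Pi A$ has rank at most $K$, the Eckart–Young–Mirsky theorem gives $\|T\|^2\le\lambda$ and $\|T\|_F^2\le d\lambda$. The numbers $\mathbb EY_i^2$ are deterministic, so Lemmas 4.2 and 4.4 bound them for every such pair $(\lambda,d)$. Up to a factor $O(\gamma^{-1/2})$, the variables $Y_1,\dots,Y_5$ are at most
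$$\frac K{\sqrt m},\qquad\sqrt{\frac{Kd\lambda}m},\qquad\lambda\sqrt{\frac dm},\qquad\frac{d\lambda}{\sqrt m},\qquad K\lambda J(d).$$

Moreover, $\|W^\top W\|_F\le\|R\|\,\|R\|_F\le\lambda\sqrt d$ and $\|W\|_F\le\sqrt{K\lambda}$. Substituting in (2) proves the theorem. □

Taking $d=1$ recovers the hash size $O(K^2/(\gamma\epsilon^2))$ of Cohen et al. (2015). A better value of $d$ can be certified before clustering. If the centered data matrix has stable rank $D$, then every clustering has $d(\omega)\ge D-K$. So when $D\ge2K$, all clusterings are preserved with $O(K/(\gamma\epsilon^2))$ buckets.

For well-separated data, poor clusterings may have small effective dimension. The next result needs a large effective dimension only for the clustering we compete with.

**Corollary 4.6.** *Let $m\ge160K^2/\gamma$ and $\eta\ge0$. With probability at least $1-\gamma$, any two clusterings with $RSS_\phi(\omega)\le RSS_\phi(\omega_0)+\eta\,RSS(\omega_0)$ satisfy*
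$$RSS(\omega)\le\left(1+2\eta+\frac L\gamma\Big(\Delta(d_0)+\frac{K^2}{d_0\sqrt m}\Big)\right)RSS(\omega_0),$$
*where $d_0=d(\omega_0)$ and $L$ is an absolute constant.*

*Proof.* On the event in the previous proof, $Y_1\le1/4$. Put $\lambda_0=RSS(\omega_0)/d_0$, and suppose that $x=RSS(\omega)-RSS(\omega_0)$ is positive.

Every clustering satisfies $RSS=\|W\|_F^2+\|T\|_F^2-\|\Pi T\|_F^2$. Let $W_0$ be the matrix $W$ of $\omega_0$. Both $\|\Pi T\|_F^2$ and $\|W_0\|_F^2$ are at most $K\lambda_0$, so $\|W\|_F^2\le x+2K\lambda_0$. Using $2Y_2\sqrt x\le x/4+4Y_2^2$ in (2), we obtain
$$DRSS(\omega)\le\frac x2+2K\lambda_0Y_1+4Y_2^2+2\sqrt{2K\lambda_0}\,Y_2+Y_* .$$

Also $x\le\eta\,RSS(\omega_0)+DRSS(\omega)+DRSS(\omega_0)$. Insert the bounds on the $Y_i$ for the pair $(\lambda_0,d_0)$, use $K/m\le\Delta(d_0)$, and solve for $x$. □

Take $\omega_0$ optimal and $\gamma$ fixed. The hashed optimum is then a $(1+\epsilon)$-approximation with $O(K^2+K/\epsilon^2)$ buckets if $d_0\ge K^{3/2}$. If $d_0\ge(K/\epsilon)\ln(1/\epsilon)$, then $O(K^2+K/\epsilon)$ buckets suffice.

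## 5 Hard Instances

We now show that $\Delta(d)$ cannot be improved. Let $K\ge3$, $d\ge1$, $D=32\lceil d\rceil$ and $N=K+D$. The inputs are $N$ vectors with disjoint supports, each having $t$ entries equal to $1/\sqrt t$. Similar inputs underlie the lower bounds for subspace embeddings of Nelson and Nguyễn (2013) and Li and Liu (2022).

The inputs are orthonormal, so $RR^\top=I-\Pi$. Thus every clustering with exactly $K$ clusters has $RSS(\omega)=d(\omega)=D$.

**Lemma 5.1.** *For a suitable $t$, with probability at least an absolute positive constant, some clustering with exactly $K$ clusters has*
$$\frac{DRSS}{RSS}\gtrsim\begin{cases}\min\{1,\ K/\sqrt{Dm}\}&\text{if }D\le K,\\[2pt] \min\{K/D,\ \sqrt{K/m}\}&\text{if }D>K.\end{cases}$$

*Proof.* Put
$$r=\left\lceil\frac{\min(K,D)}{64}\right\rceil,\qquad w=\left\lfloor\frac{\min(N,m)}4\right\rfloor,\qquad t=\max\left\{1,\left\lfloor\frac{\sqrt{rm}}{4w}\right\rfloor\right\}.$$
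Then $w\ge8$, $2(r-1)\le w/4$, $2r<K$, $r\le D$, and $\sqrt{rm}/8\le wt\le m/4$.

Call a triple of inputs *uneven* if its three hashed distances are not all equal. We look for disjoint uneven triples. Set aside a pool of $w$ inputs, and $r$ further disjoint groups of $\lceil w/r\rceil$ inputs each.

First hash the pool. Call a bucket *private* if it receives exactly one pool feature. The expected number of pool features that share a bucket is at most $(wt)^2/m\le wt/4$. So with probability at least $1/2$ there are at least $wt/2$ private buckets. Condition on such an outcome.

Now process the groups in turn, each using up at most two pool inputs. At each turn, at least $wt/4$ private buckets belong to unused pool inputs. Some feature of the current group lands in one of them with probability at least
$$1-\exp\big(-w^2t^2/(4rm)\big)\ge1-e^{-1/256}.$$

Suppose this feature belongs to $x$ and the bucket belongs to $y$. Choose another unused pool input $z$. Flipping the sign of the feature changes $\|\phi(x)-\phi(y)\|^2-\|\phi(x)-\phi(z)\|^2$. Hence $\{x,y,z\}$ is uneven with conditional probability at least $1/2$.

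The number $s$ of uneven triples found satisfies $s\le r$ and $\mathbb Es\gtrsim r$. So $s\gtrsim r$ with constant probability.

Form two clusterings. In each triple, the first joins the closest hashed pair and the second joins the farthest, leaving the third input as a singleton. Both divide the remaining inputs in the same way into $K-2s$ clusters. This is possible because $1\le K-2s\le N-3s$.

Squared hashed distances are multiples of $1/t$, so the two hashed costs differ by at least $s/(2t)$. Both original costs equal $D$. Thus one of the two clusterings has
$$\frac{DRSS}{RSS}\ge\frac s{4tD}\gtrsim\min\left\{\frac rD,\ \frac{N\sqrt r}{D\sqrt m}\right\},$$
which gives both cases. □

**Lemma 5.2.** *Let $Q=q/\ln(e+qm/d)$ and $k=\lfloor\max\{d/m,Q\}\rfloor$. If $k\ge3$ and $t=1$, then with probability at least $1/5$ some clustering with exactly $K$ clusters has $DRSS\ge Kk/3$.*

*Proof.* The inputs fall independently into the $2m$ cells. Let $\pi$ be the probability that a given cell receives at least $k$ of them. We claim that $\pi\ge K/m$.

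If $k\le d/m$, the mean load is at least $16k$, and Chebyshev's inequality gives $\pi\ge1/2$.

Otherwise $3\le k\le Q\le q$. Then $\ln(m/d)\le q/3$, so $N\ge d\ge e^{2q/3}\ge k$. Split the inputs into $k$ groups of size at least $N/(2k)$. Each group hits the cell with probability at least $1-e^{-d/(km)}\ge(1+km/d)^{-1}$. Hence
$$\pi\ge(1+km/d)^{-k}\ge e^{-q}=K/m .$$

The number of cells with load at least $k$ therefore has mean at least $2K$. Its variance is at most its mean, because cell loads are negatively associated (Dubhashi and Ranjan, 1998). By the Paley–Zygmund inequality, there are at least $K$ such cells with probability at least $1/5$.

Take $k$ inputs from each of $K-1$ such cells as clusters, and put all other inputs in one more cluster. The hashed cost is at most $N-(K-1)k$, while the original cost is $N-K$. The difference is at least $(K-1)k-K\ge Kk/3$. □

In this last example every clustering has $\Psi\le2K$, whereas $k$ grows without bound with $d$. So Theorem 2.2 itself cannot hold for all clusterings at once.

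**Theorem 5.3.** *There is an absolute constant $c_0>0$ with the following property. For all $K\ge3$, $m\ge16K$ and $d\ge1$, there is an input for which, with probability at least $c_0$, some clustering satisfies $d(\omega)\ge d$ and*
$$DRSS(\omega)\ge c_0\min\{1,\Delta(d)\}\,RSS(\omega)>0 .$$

*Proof.* Recall that $d\le D\le64d$. If $D\le K$, then $\Delta(d)\le2K/\sqrt{dm}$, and Lemma 5.1 applies.

If $D>K$, then $K/\sqrt{dm}$ is at most both $8\sqrt{K/m}$ and $KJ(d)/d$. So $\Delta(d)\lesssim\min\{\sqrt{K/m},\,KJ(d)/d\}$. When $k\le2$ we have $J(d)\le7$, and Lemma 5.1 applies. When $k\ge3$ we have $J(d)\le3k$, and Lemma 5.2 applies. □

**Corollary 5.4.** *Fix $\gamma<c_0$, let $K\ge3$, and let $\epsilon$ be sufficiently small. Let $m^*$ be the least hash size from which onward, for every input, with probability at least $1-\gamma$, all clusterings with $d(\omega)\ge d$ have $DRSS\le\epsilon\,RSS$. Then $m^*$ is given by Table 1, with $c=c_0/2$.*

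*Proof.* We apply Theorems 4.5 and 5.3. The first two rows follow from
$$\frac K{\sqrt{dm}}+\min\left\{\sqrt{\frac Km},\frac Kd\right\}\le\Delta(d)\le\frac K{\sqrt{dm}}+\sqrt{\frac Km}.$$

For the other rows, put $\ell=\ln(1/\epsilon)$, $d=jK/\epsilon$ and $m=yK/\epsilon$. For $j\le\ell$ and $y\ge e$,
$$\Delta(d)\le\epsilon\left(\frac1{\sqrt{jy}}+\frac1y+\frac2j+\frac{\ell}{j\ln y}\right).$$
If $j$ exceeds a large constant, it suffices that $\ln y$ be at least a large multiple of $\ell/j$. For smaller $j$, the bound $O(K/\epsilon^2)$ already has the stated form. Taking $j=\ell$ gives the upper bound in the last row, since $m^*$ is nonincreasing in $d$.

Conversely, $\Delta(d)\ge K/m$ gives $m^*\gtrsim K/\epsilon$. This is enough when $z=\ell/j$ is bounded. For large $z$, take $y=e^{\alpha z}$ up to rounding, with a small constant $\alpha\le c/2$. Then $J(d)\ge\ell/\ln(e+zy)\ge j/(2\alpha)$, so $\Delta(d)\gtrsim\min\{\epsilon^{3/4},\epsilon/\alpha\}$. For small enough $\alpha$ and $\epsilon$, Theorem 5.3 rules out this $m$. □

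## 6 Future Work

Our bounds match for a fixed failure probability, and the optimal dependence on $\gamma$ remains open. The lower bound concerns distortion; we do not claim that Corollary 4.6 is optimal. We have not optimized constants or run experiments, and it would be useful to measure $d(\omega)$ on real corpora.

## 7 Conclusion

We extended the data-dependent analysis of hashed K-means from one fixed clustering to all clusterings, including the one the algorithm returns. Whenever $\Delta(d)\le1$, the worst-case relative distortion at effective dimension $d$ is $\Theta(\Delta(d))$. The hash size $K^2/\epsilon^2$ is necessary only for clusterings whose residuals have bounded effective dimension. Once that dimension reaches $K$, a hash size linear in $K$ is enough.

## References

M. Charikar, K. Chen, and M. Farach-Colton. 2002. Finding frequent items in data streams. In *ICALP*.

M. B. Cohen, S. Elder, C. Musco, C. Musco, and M. Persu. 2015. Dimensionality reduction for k-means clustering and low rank approximation. In *STOC*.

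D. Dubhashi and D. Ranjan. 1998. Balls and bins: A study in negative dependence. *Random Structures & Algorithms*, 13(2):99–124.

C. B. Freksen, L. Kamma, and K. G. Larsen. 2018. Fully understanding the hashing trick. In *NeurIPS*.

D. Heidary. 2026. SparseStack is an optimal oblivious subspace embedding. arXiv:2609.02978.

A. Hora and N. Obata. 2007. *Quantum Probability and Spectral Analysis of Graphs*. Springer.

Y. Li and M. Liu. 2022. Lower bounds for sparse oblivious subspace embeddings. In *PODS*.

W. Liu, X. Shen, and I. W. Tsang. 2017. Sparse embedded k-means clustering. In *NIPS*.

K. Makarychev, Y. Makarychev, and I. Razenshteyn. 2019. Performance of Johnson–Lindenstrauss transform for k-means and k-medians clustering. In *STOC*.

J. Nelson and H. L. Nguyễn. 2013. Sparsity lower bounds for dimensionality reducing maps. In *STOC*.

H. Senuma. 2011. K-means clustering with feature hashing. In *Proceedings of the ACL-HLT 2011 Student Session*, pages 122–126.

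K. Tikhomirov. 2026. Level-set entropy and sparse randomized embeddings. arXiv:2607.23017.

K. Weinberger, A. Dasgupta, J. Langford, A. Smola, and J. Attenberg. 2009. Feature hashing for large scale multitask learning. In *ICML*.
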